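# Basis Selection with the Help of Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how the noise level affects basis selection by regularized diversity minimization once many measurement vectors have been averaged. The sources are independent and Gaussian with powers at most one, and the noise is white with power $\sigma^2$. The dictionary has unit-norm columns and coherence at most $\mu$, and the number of measurement vectors tends to infinity.

For the diversity exponent $p=1$, noise is beneficial. With $k$ sources, $4/\mu\le k<1/\mu^2$, and the best regularization parameter, the smallest source power for which exact selection is guaranteed is $k\mu^2\min\{1,k\mu/\sigma^2\}$, up to absolute constants and a factor $1/(1-k\mu^2)$. It is positive for noiseless data and eventually falls in inverse proportion to the noise power. On any dictionary for which the source powers are identifiable, enough noise makes the $k$ largest rows of the solution the correct ones.

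For $0<p<1$ the effect is reversed. At large $\sigma$ the required power grows at least linearly in $\sigma^2$, until selection can fail even for equal powers.

## 1 Introduction

Rao and Kreutz-Delgado [1] proposed two remedies for noise in basis selection. One is to regularize the $\ell_{(p\le1)}$ diversity measure through a MAP argument. The other is to select jointly over multiple measurement vectors (MMV), so that the noise is averaged. Together they give the cost function of regularized M-FOCUSS [2], which for $p=1$ is the $\ell_{2,1}$ or multi-task lasso cost.

Our aim is to find out what effect the noise still has after the averaging is complete. One would expect no effect, or a harmful one. We show that for $p=1$ and uncorrelated sources, *noise can make an otherwise impossible selection possible*, and we determine the order of the worst-case gain.

The guarantees we know for this cost either omit the noise or treat it as a perturbation to be dominated. For noiseless data, $(2k-1)\mu<1$ suffices for all signals [3]. For independent sources of arbitrary powers, $(k-1+\sqrt k)\mu<1$ suffices, and larger $k$ is possible on well-conditioned supports [4]. The noisy analysis in [5] requires an irrepresentability condition on the dictionary. Thresholding tolerates $k$ of order $1/\mu^2$, but only for a bounded range of powers [6]. Estimators designed around the covariance matrix are known to square the recoverable sparsity [7, 8]. Our results show that strong noise turns the ordinary $p=1$ cost into an estimator of this kind.

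Noise benefits are familiar elsewhere under the name of stochastic resonance [9]. In sparse coding, injected noise has been used to approximate the MMSE estimate by averaging many perturbed solutions [10]. Here a single convex problem is solved, and its support is exact.

Section 2 defines the weakest source power that can be guaranteed. Section 3 gives upper and lower bounds on it for $p=1$ (Theorems 1 and 2) and treats arbitrary dictionaries (Theorem 3). Section 4 shows that every $0<p<1$ behaves in the opposite way (Theorem 4). All statements concern global minimizers of the cost, rather than the iterates of a particular algorithm.

## 2 Diversity Minimization with Many Measurement Vectors

Let $A=[a_1,\dots,a_n]$ be a real $m\times n$ matrix of rank $m$ with unit-norm columns. Its coherence is $\max_{i\ne j}|a_i^Ta_j|$. We observe independent vectors

$$b^{(l)}=Ax^{(l)}+v^{(l)},\qquad l=1,\dots,L,$$

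where $x^{(l)}\sim N(0,\Gamma)$ and $v^{(l)}\sim N(0,\sigma^2I)$ are independent and $\Gamma=\mathrm{diag}(\gamma)$. The powers $\gamma_j$ lie in $(0,1]$ on a set $S$ of $k$ indices and vanish elsewhere. Put

$$B=L^{-1/2}[b^{(1)},\dots,b^{(L)}],\qquad R=BB^T,\qquad \bar R=A\Gamma A^T+\sigma^2I.$$

Then $R\to\bar R$ almost surely as $L\to\infty$. With $x[j]$ denoting the $j$th row of $X$, the cost is

$$J(X)=\|AX-B\|_F^2+\frac{2\lambda}{p}\sum_{j=1}^n\|x[j]\|_2^p,\qquad 0<p\le1,\quad\lambda>0.\tag{1}$$

We call $S$ *selectable* if, almost surely, for all large $L$ there is a $\lambda$ for which some minimizer of (1) has nonzero rows exactly on $S$. The parameter may depend on the data and on the truth, so a failure cannot be blamed on tuning.

The *selection floor* $\epsilon_p(k,\mu,\sigma)$ is the infimum of those $\epsilon\in(0,1]$ with the following property: $S$ is selectable for every dictionary of coherence at most $\mu$, every $S$ of size $k$, and all powers in $[\epsilon,1]$. We set the floor to one if there is no such $\epsilon$.

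For $p=1$ the problem can be expressed through the row norms alone [11, 12]. For $w\in\mathbb R^n$ with $w\ge0$, define

$$\Sigma=\lambda I+\sum_jw_ja_ja_j^T,\qquad F(w)=\mathrm{tr}(\Sigma^{-1}R)+\mathrm{tr}\,\Sigma,\qquad g_j=a_j^T\Sigma^{-1}R\Sigma^{-1}a_j.$$

The function $F$ is convex, and $\partial F/\partial w_j=1-g_j$. If $R\succ0$, it is strictly convex as a function of $\Sigma$, so all its minimizers have the same $\Sigma$.

**Lemma 1** ([11, 12]) *Let $p=1$. The minimizers of $J$ are the matrices $X=\mathrm{diag}(w)A^T\Sigma^{-1}B$ for which*

$$g_j\le1\ \text{ for all } j,\qquad g_j=1\ \text{ whenever } w_j>0,\tag{2}$$

*that is, for which $w$ minimizes $F$. The row norms of $X$ are the $w_j$.*

*Proof:* Put $Y=(B-AX)/\lambda$ and $w_j=\|x[j]\|$. Then $X$ is optimal exactly when $\|a_j^TY\|\le1$ and $x[j]=w_ja_j^TY$ for all $j$. These relations give $B=\Sigma Y$ and $g_j=\|a_j^TY\|^2$, hence (2). Conversely, if (2) holds, the stated $X$ satisfies them with $Y=\Sigma^{-1}B$. ∎

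## 3 Basis Selection with the Help of Noise

In this section $p=1$. The reason for the noise benefit can be seen by completing the square, as in covariance fitting [13]:

$$F(w)=\|\Sigma^{-1/2}(\Sigma-R^{1/2})\|_F^2+2\,\mathrm{tr}\,R^{1/2}.\tag{3}$$

Thus $\Sigma$ is fitted to the square root of the covariance. In general $(A\Gamma A^T)^{1/2}$ is not a combination of the matrices $a_ja_j^T$, $j\in S$, and the mismatch may attract false columns. Noise linearizes the square root:

$$\bar R^{1/2}=\sigma I+\frac1{2\sigma}A\Gamma A^T+O(\sigma^{-3}).$$

The leading terms now have exactly the form of $\Sigma$.

### 3.1 Selection Results

Let $\nu<1$ be a bound on the cumulative squared correlations used in [6]:

$$\sum_{l\in S\setminus\{j\}}(a_l^Ta_j)^2\le\nu\qquad(j=1,\dots,n).$$

Put $\kappa=\sqrt{k\nu}$. When the coherence is at most $\mu$ and $k\mu^2<1$, we may take $\nu=k\mu^2$ and $\kappa=k\mu$. By Gershgorin's theorem, the columns indexed by $S$ satisfy $\|A_S\|^2\le1+\kappa$.

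Assume $\epsilon\le\gamma_j\le1$ on $S$. Write $E=R-\bar R$ and set

$$\lambda^2=\sigma^2+\frac{(1+\nu)\epsilon}4,\qquad \phi=\nu\min\Big\{1,\frac{1+\kappa}{\lambda^2}\Big\},\qquad \xi=\Big(1+\frac\kappa{2\lambda^2}\Big)^2\max_{i,j}|a_i^TEa_j|.\tag{4}$$

Our condition for selection is

$$20\phi+4\xi<(1-\nu)\epsilon.\tag{5}$$

We begin with a preparatory result. Put $D=\epsilon/2$ and $d_j=\gamma_j-2\lambda w_j-w_j^2$. Let $\mathcal B$ be the set of $w\ge0$ that vanish off $S$ and satisfy $0\le d_j\le D$ on $S$. This is a box in which $w_j>0$ for all $j\in S$.

**Lemma 2** *Assume (5) and let $w\in\mathcal B$. If $d_j=0$, and in particular if $j\notin S$, then $g_j<1$. If $d_j=D$, then $g_j>1$.*

*Proof:* Fix $j$, and let all sums run over $l\in S\setminus\{j\}$. Define

$$T=\sum w_la_la_l^T,\qquad h=\lambda(\lambda I+T)^{-1}a_j,\qquad s=a_j^Th,\qquad \tau=\lambda^2-\sigma^2=\tfrac12(1+\nu)D.$$

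The matrix inversion lemma gives $\Sigma^{-1}a_j=h/(\lambda+w_js)$. Hence $g_j-1$ has the sign of $\Psi=h^TRh-(\lambda+w_js)^2$. Substituting $\lambda^2=\|(\lambda I+T)h\|^2$ in the second term and expanding, we get

$$\Psi=s^2d_j-2\lambda w_js(1-s)-\tau\|h\|^2+\sum(d_l+w_l^2)(a_l^Th)^2-\|Th\|^2+h^TEh.\tag{6}$$

On $\mathcal B$ all weights are at most $\omega=\sqrt{\lambda^2+1}-\lambda$. This number satisfies $\omega\le\min\{1,1/(2\lambda)\}$ and $\omega(2\lambda+\omega)=1$. Therefore

$$a_j^TTa_j\le\nu\omega,\qquad\|T\|\le(1+\kappa)\omega,\qquad\nu\omega^2\le\phi.$$

Diagonalizing $T$ gives

$$s^2\le\|h\|^2\le1,\qquad 0\le1-s\le\nu\omega/\lambda,\qquad h^TTh\le\nu\omega.$$

Since $\lambda^2t/(\lambda+t)^2\le\min\{\lambda/4,t\}$ for $t\ge0$, it also gives

$$\|Th\|^2\le\nu\omega\min\{\lambda/4,(1+\kappa)\omega\}\le\phi.$$

Using $\tau\le\min\{1,\lambda^2\}$ and $D\le2\tau$, we obtain

$$\tau(1-s^2)\le\nu\tau/\lambda^2\le\phi,\qquad D(1-s^2)\le2\phi,$$

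$$2\lambda w_js(1-s)\le2\nu\omega^2\le2\phi,\qquad\sum w_l^2(a_l^Th)^2\le\omega\,h^TTh\le\nu\omega^2\le\phi.$$

Next, $h=a_j-\sum c_la_l$ with $c_l=w_la_l^Th/\lambda$. The last estimate gives $\|c\|_2\le\sqrt\nu/(2\lambda^2)$, so $\|c\|_1\le\kappa/(2\lambda^2)$. It follows that $|h^TEh|\le\xi$.

For the remaining term we claim that

$$\sum d_l(a_l^Th)^2\le\nu D+\phi.\tag{7}$$

Let $y=(1+\kappa)/\lambda^2$. If $y\le1$, then

$$\Big(\sum(a_l^Th)^2\Big)^{1/2}\le\sqrt\nu+(1+\kappa)\|c\|_2\le\sqrt\nu\,(1+y/2),$$

and (7) follows from $d_l\le D\le1/2$ and $\phi=\nu y$. If $y>1$, then $\phi=\nu$. In this case we use

$$d_l\le\gamma_l-d_l=w_l(2\lambda+w_l)\le w_l/\omega,$$

which bounds the sum in (7) by $h^TTh/\omega\le\nu$.

We now insert these estimates into (6). Note that $\tau-\nu D=D-\tau=(1-\nu)\epsilon/4$. If $d_j=0$, then

$$\Psi\le-\tau+\nu D+3\phi+\xi<0.$$

If $d_j=D$, then

$$\Psi\ge D-\tau-5\phi-\xi>0.\qquad∎$$

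**Theorem 1** *With $\lambda$ as in (4), condition (5) implies that $J$ has a unique minimizer, and that its nonzero rows are exactly $S$.*

*Proof:* Let $w$ minimize $F$ over $\mathcal B$. By Lemma 2, $\partial F/\partial w_j$ is positive at the upper end of the $j$th interval and negative at the lower end. So $w$ lies in the relative interior of $\mathcal B$, and $g_j=1$ on $S$. Off $S$ we have $g_j<1$, so (2) holds.

By convexity, these strict inequalities force any other minimizer $w'$ to vanish off $S$. If $w'\ne w$, the rational function $F$ is constant on the segment between them, and hence along the same line up to the boundary of $\mathcal B$. That boundary point is a minimizer with $g_j\ne1$ for some $j\in S$, contrary to (2). ∎

### 3.2 Converse Results

We now show that the noise is needed, and that it is needed in the amount suggested by (5).

Call $(\lambda,w)$ a *certificate* for $R$ if $\lambda\ge0$, the vector $w\ge0$ vanishes off $S$, $\Sigma\succ0$, $g_j=1$ on $S$, and $g_j\le1$ off $S$. Such a $w$ minimizes $F$ for that $\lambda$. Every minimizer of $J$ with nonzero rows $S$ yields a certificate.

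**Lemma 3** *If $\bar R\succ0$ has no certificate, then almost surely, for all large $L$, no minimizer of $J$ for any $\lambda>0$ has nonzero rows $S$.*

*Proof:* Suppose that matrices $R\to\bar R$ have certificates. We have $\mathrm{tr}(AA^T\Sigma^{-1}R\Sigma^{-1})=\sum_jg_j\le n$. Since $AA^T\succ0$ and $\bar R\succ0$, the matrices $\Sigma^{-1}$ stay bounded. The equality $g_j=1$ gives $\lambda^2\le\|R\|$, and $\sum w_j=\sum w_jg_j\le\mathrm{tr}(\Sigma^{-1}R)$. A subsequence therefore converges to a certificate for $\bar R$. ∎

Both of our examples have $N=k-1\ge2$ strong sources of power one, and one weak source of power $\epsilon$. For $0<r<N$ put

$$r'=\frac{N-r}{N-1},\qquad\beta=\frac rN,\qquad u=N^{-1/2}(1,\dots,1)^T\in\mathbb R^N.$$

Let $a_1,\dots,a_N$ be the columns of the symmetric square root of $ruu^T+r'(I-uu^T)$. They are unit vectors with

$$a_i^Ta_l=\frac{r-1}{N-1}\quad(i\ne l),\qquad a_i^Tu=\sqrt\beta.$$

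We pad vectors with zeros as needed, and write $e_i$ for the coordinate vectors. When the strong columns have a common weight $w$, we write

$$M(t)=\frac{t+\sigma^2}{(\lambda+wt)^2}.$$

The first example can be solved exactly.

**Lemma 4** *Let $(k-2)\mu\ge1$ and $r=N\mu^2<1$. In $\mathbb R^k$ take the strong columns $a_1,\dots,a_N$, the weak column $e_k$, and one false column $u$. The coherence is at most $\mu$. The set $S$ is selectable if $\epsilon>\epsilon_0(\sigma)$ and is not selectable if $\epsilon<\epsilon_0(\sigma)$, where*

$$\epsilon_0(\sigma)=\frac{rr'}{\big(\sqrt{r+\sigma^2}+\sqrt{r'+\sigma^2}\big)^2}.$$

*Proof:* The coherence bound follows from the inner products above. Put $\rho=\sqrt{r+\sigma^2}$ and $\rho'=\sqrt{r'+\sigma^2}$, noting that $r<1<r'$. Define

$$\lambda_c=\frac{r'\rho-r\rho'}{r'-r}=\frac{\rho\rho'+\sigma^2}{\rho+\rho'}.$$

Then $\lambda_c<\rho$ and $\lambda_c^2-\sigma^2=\epsilon_0(\sigma)$.

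Consider a certificate for $\bar R$. For its value of $\lambda$ the matrix $\Sigma$ is unique, and the true columns are linearly independent. By symmetry, the strong columns therefore have a common weight $w$. Their conditions and that of $u$ read

$$\beta M(r)+(1-\beta)M(r')=1,\qquad M(r)\le1.\tag{8}$$

Thus $\lambda+wr\ge\rho$ and $\lambda+wr'\le\rho'$. Eliminating $w$ gives $\lambda\ge\lambda_c$. The condition for the weak column is $(\lambda+w_k)^2=\sigma^2+\epsilon$, so $\epsilon\ge\epsilon_0(\sigma)$. Lemma 3 now gives the negative statement.

If $\epsilon>\epsilon_0(\sigma)$, choose $\lambda_c<\lambda<\min\{\rho,\sqrt{\sigma^2+\epsilon}\}$. Then $w_k=\sqrt{\sigma^2+\epsilon}-\lambda>0$. The equation in (8) has a solution $w>0$, because its left side decreases from above one to zero. Moreover $M(r)<1$, since otherwise the same elimination would give $\lambda\le\lambda_c$.

The minimizer of $F$ among vectors supported on $S$ is unique and varies continuously with $R$ near $\bar R$. All these strict inequalities therefore persist for large $L$. ∎

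The function $\epsilon_0$ decreases strictly to zero. Hence every problem in this family with $\epsilon<\epsilon_0(0)$ has a critical noise level. Selection is impossible below that level and possible at every level above it.

The second example shows how slowly the benefit can arrive.

**Lemma 5** *Let $k\mu\ge4$, $\nu=k\mu^2<1$ and $\sigma^2\ge2$. There is a dictionary of coherence at most $\mu$ for which $S$ is not selectable when*

$$\epsilon<\frac\nu{2000}\min\{1,k\mu/\sigma^2\}.$$

*Proof:* Take $r=\min\{\sigma^2,(k-2)\mu\}$ and $\eta=\nu/(4r)$. Since $\mu<1/4$, we have $(k-2)\mu\ge\frac78k\mu$, and

$$r\ge2,\qquad\beta\le\tfrac14,\qquad\tfrac34\le r'\le1,\qquad r\beta\le1,\qquad\eta\le\tfrac18.$$

In $\mathbb R^{k+1}$ take the strong columns, the weak column $a_k=\sqrt\eta\,u+\sqrt{1-\eta}\,e_k$, and the false column $e_{k+1}$. Since $a_k^Ta_i=\sqrt{\nu/(4N)}\le\mu$, the coherence is at most $\mu$.

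Let $R=\bar R$. Because of the false column, a certificate must have $\tau=\lambda^2-\sigma^2\ge0$. Fix such a $\lambda$. Give the strong columns the common weight $w\ge0$ that minimizes $F$ when the other two weights are zero.

We show that $g_k<1$ at this point. The point then satisfies (2), and uniqueness of $\Sigma$ excludes a certificate. Lemma 3 will complete the proof.

Define

$$\psi(t)=\tau+(2\lambda w-1)t+w^2t^2,\qquad f(t)=\lambda^2(1-M(t))=\frac{\psi(t)}{(1+wt/\lambda)^2}.$$

The weak source adds a nonnegative amount to $g_1$, and at most $\epsilon/\lambda^2$ to $g_k$. Since $g_1\le1$, we obtain

$$\beta f(r)+(1-\beta)f(r')\ge0\tag{9}$$

and

$$\lambda^2(1-g_k)\ge\Theta-\epsilon,\qquad\text{where }\Theta=\eta f(r)+(1-\eta)\tau.$$

It remains to bound $\Theta$ from below using (9). The function $f$ increases with $w$, and (9) holds at $w=1/(2\lambda)$. We may therefore assume $w\le1/(2\lambda)$, so that $(1+wr/\lambda)^2\le9/4$. We have

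$$\psi(r)-\frac r{r'}\psi(r')=w^2r(r-r')+\Big(1-\frac r{r'}\Big)\tau\ \ge\ Z,\qquad Z=\tfrac12w^2r^2-\tfrac43r\tau.$$

There are two cases.

- If $\psi(r')\ge0$, then $\psi(r)\ge Z$.
- If $\psi(r')<0$, then (9) and $r>r'$ give $\psi(r)\ge\frac{1-\beta}\beta|\psi(r')|>0$. Since $r\beta/(r'(1-\beta))\le2$, this yields $3\psi(r)\ge Z$.

Consequently $f(r)\ge\frac4{27}Z$ when $\psi(r)\ge0$, and $f(r)\ge Z$ when $\psi(r)<0$. Either way, $f(r)\ge\frac2{27}w^2r^2-\frac43r\tau$. Hence

$$\Theta\ge\frac{\nu rw^2}{54}+\Big(1-\eta-\frac\nu3\Big)\tau\ge\frac{\nu rw^2}{54}+\frac\tau2.$$

If $\tau>3/8$, then $\Theta>3/16>\epsilon$. Otherwise, (9) gives $\psi(t)\ge0$ for some $t\in\{r,r'\}$, and $2\tau\le t\le\sigma^2$. Therefore

$$wt\ge\sqrt{\sigma^2+t}-\lambda=\frac{t-\tau}{\sqrt{\sigma^2+t}+\lambda}\ge\frac t{4\sqrt2\,\sigma}.$$

It follows that

$$\Theta\ge\frac{\nu r}{1728\,\sigma^2}\ge\frac78\cdot\frac{\nu}{1728}\min\{1,k\mu/\sigma^2\}>\epsilon.\qquad∎$$

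We can now state the main result.

**Theorem 2** *Let $4/\mu\le k<1/\mu^2$ and $\sigma\ge0$. Then*

$$\frac{k\mu^2}{2000}\min\Big\{1,\frac{k\mu}{\sigma^2}\Big\}\ \le\ \epsilon_1(k,\mu,\sigma)\ \le\ \frac{25\,k\mu^2}{1-k\mu^2}\min\Big\{1,\frac{k\mu}{\sigma^2}\Big\},$$

*where the minimum is one at $\sigma=0$.*

*Proof:* For the upper bound, apply Theorem 1 with $\nu=k\mu^2$. We have $1+\kappa\le\frac54k\mu$ and $\lambda>\sigma$, while $\xi\to0$ almost surely. So (5) holds for large $L$ whenever $\epsilon$ exceeds the stated bound.

For $\sigma^2\ge2$ the lower bound is Lemma 5. For $\sigma^2\le2$ it follows from Lemma 4, since

$$\epsilon_0(\sigma)\ge\frac{r}{4(1+\sigma^2)}\ge\frac{k\mu^2}{24}.\qquad∎$$

The constants have not been optimized. The range of $k$ is the natural one. If $(k-1+\sqrt k)\mu<1$, noiseless equality-constrained minimization already succeeds for all powers [4]. If $k=1/\mu^2$ and a Hadamard matrix $H$ of order $k$ exists, equal powers on either half of $[I,H/\sqrt k]$ produce the same data distribution.

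### 3.3 Arbitrary Dictionaries

If the solution may be pruned to $k$ rows, as in the sparsity criterion of [1], no coherence condition is needed. Call $\gamma$ *identifiable* if no other nonnegative vector gives the same matrix $R_0=A\Gamma A^T$. At a known noise level, this is necessary for any method to determine the powers. It can hold with $k>m$ [7].

**Theorem 3** *Let $\lambda=\sigma$ and $\sigma^2\ge\|R_0\|_F$. For $R=\bar R$, every minimizer $w$ of $F$ satisfies*

$$\|A\,\mathrm{diag}(2\sigma w-\gamma)A^T\|_F\le\|R_0\|_F^2/\sigma^2.\tag{10}$$

*If $\gamma$ is identifiable, then for every sufficiently large $\sigma$, almost surely for all large $L$, the $k$ largest rows of every minimizer of $J$ are those in $S$.*

*Proof:* The weights $\gamma/(2\sigma)$ give $\Sigma_0=\sigma I+R_0/(2\sigma)$. Since $0\le1+t/2-\sqrt{1+t}\le t^2/8$ for $t\ge0$,

$$\|\Sigma_0-\bar R^{1/2}\|_F\le d,\qquad d=\frac{\|R_0\|_F^2}{8\sigma^3}\le\frac\sigma8.$$

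For a minimizer put $\Delta=\|\Sigma-\bar R^{1/2}\|_F$. Then $\|\Sigma\|\le\sqrt2\,\sigma+\Delta$, and (3) gives

$$\frac{\Delta^2}{\sqrt2\,\sigma+\Delta}\le\frac{d^2}\sigma.$$

Thus $(\Delta/d)^2\le\sqrt2+\Delta/(8d)$, so $\Delta\le2d$. Hence $\|\Sigma-\Sigma_0\|_F\le3d$, and multiplication by $2\sigma$ gives (10).

Taking traces shows that $2\sigma w$ stays bounded as $\sigma\to\infty$. By (10) and identifiability, its only limit point is $\gamma$. So for large $\sigma$, every minimizer at $\bar R$ is strictly larger on $S$ than off $S$.

At fixed $\sigma$, the minimizers for $R\to\bar R$ are bounded, since $\sum w_j\le\mathrm{tr}\,R/\lambda$. Their limit points are minimizers at $\bar R$, which proves the last statement. ∎

Noise is needed here too. In the example of Lemma 4 the matrices $a_ja_j^T$ are linearly independent, so $\gamma$ is identifiable. Take $\sigma=0$, $R=\bar R$ and $\sqrt\epsilon\le(1-r/r')\lambda_c$. The weak row has norm $\max\{\sqrt\epsilon-\lambda,0\}$.

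For $\lambda<\lambda_c$, put weight $(\rho'-\lambda)/r'$ on each strong column and $(1-r/r')(\lambda_c-\lambda)$ on $u$. These weights give $\Sigma=\bar R^{1/2}$ on $\mathbb R^N$, so they are optimal. Thus the weak row never exceeds the false row, whatever the value of $\lambda$.

### 3.4 Practical Considerations

#### 3.4.1 Number of Measurement Vectors

Physical noise increases the amount of averaging required. In the setting of Theorem 1, let $0<\delta<1$ and suppose that

$$\sigma^2\ge(1+\kappa)\max\Big\{1,\frac{40\nu}{(1-\nu)\epsilon}\Big\},\qquad L\ge\frac{2592\,(\sigma^2+2)^2}{(1-\nu)^2\epsilon^2}\log\frac{2n^2}\delta.\tag{11}$$

Then selection is exact with probability at least $1-\delta$.

To see this, note that the first inequality gives $20\phi<(1-\nu)\epsilon/2$ and $4\xi\le9\max|a_i^TEa_j|$. Each $a_j^Tb^{(l)}$ has variance at most $\sigma^2+2$. Apply the standard bound

$$P(|\chi_L^2/L-1|>t)\le2e^{-Lt^2/8},\qquad0<t<1,$$

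to the $n^2$ directions $a_i$ and $a_i\pm a_j$, $i<j$. By polarization, $\max|a_i^TEa_j|\le(\sigma^2+2)t$ outside an event of probability $2n^2e^{-Lt^2/8}$. The choice $t=(1-\nu)\epsilon/(18(\sigma^2+2))$ gives (5).

#### 3.4.2 Artificial Noise

The benefit can be obtained without this extra sampling cost. Replacing $B$ by $[B,\ \sigma_1I]$ adds $\sigma_1^2I$ to both $R$ and $\bar R$, and leaves $E$ unchanged. Theorem 1 then applies with $\sigma^2+\sigma_1^2$ in place of $\sigma^2$.

The first inequality in (11) can therefore always be met, while the second retains the physical $\sigma$. An existing solver needs only $m$ more data columns and the corresponding $\lambda$ from (4).

Uncorrelated sources remain essential to the argument. Source correlations enter $E$ and do not average out, and mixed-norm methods are known to gain nothing from multiple vectors in the worst case over signals [14].

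## 4 Basis Selection using Concave Diversity Measures

For $p<1$, a nonzero row cannot be arbitrarily small. Correlated true columns then take noise energy away from one another, whereas an orthogonal false column keeps all of its own. Averaging does not remove this disadvantage.

**Theorem 4** *Let $0<p<1$, $k\ge2$, $0<(k-1)\mu^2<1$ and $\sigma^2\ge p/(2-2p)$. Then*

$$\epsilon_p(k,\mu,\sigma)\ge\min\big\{1,\ \tfrac12p(1-p)(k-1)\mu^2\sigma^2\big\}.$$

*When the second term is at least one, there is a problem with equal powers for which $S$ is not selectable.*

*Proof:* Put $\alpha=p/(2-p)$. We use the standard variational form behind FOCUSS. For a suitable $c>0$ depending on $\lambda$ and $p$,

$$\frac{2\lambda}p\,y^p=\min_{w\ge0}\Big(\frac{y^2}w+cw^\alpha\Big),\qquad y\ge0,$$

with the conventions $0/0=0$ and $y^2/0=\infty$ for $y>0$. Eliminating $X$, we see that a minimizer of $J$ yields a minimizer, with the same support, of

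$$F_p(w)=\mathrm{tr}\big((I+A\,\mathrm{diag}(w)A^T)^{-1}R\big)+c\sum_jw_j^\alpha.$$

Define

$$C_j=I+\sum_{l\ne j}w_la_la_l^T,\qquad s_j=a_j^TC_j^{-1}a_j\le1,\qquad z_j=a_j^TC_j^{-1}RC_j^{-1}a_j.$$

As a function of $t=w_js_j$, and up to an additive constant, $F_p$ equals

$$s_j^{-\alpha}\,t^\alpha\big[c-z_js_j^{\alpha-1}\chi(t)\big],\qquad\chi(t)=\frac{t^{1-\alpha}}{1+t}.$$

The function $\chi$ increases up to its maximum at $t_c=(1-\alpha)/\alpha$. At a minimizer we therefore have two alternatives.

- If $w_j=0$, then $z_js_j^{\alpha-1}\chi(t_c)\le c$.
- If $w_j>0$, the bracket is nonpositive, so $z_js_j^{\alpha-1}\chi(t_c)\ge c$. Moreover $t\ge t_c$, since otherwise moving to $t_c$ would lower $F_p$. Hence $1/(1+w_j)\le\alpha$.

With $N=k-1$, take in $\mathbb R^{k+1}$ the strong columns $e_1,\dots,e_N$ of power one, the false column $e_{k+1}$, and the weak column

$$a_k=\mu(e_1+\dots+e_N)+\sqrt{1-N\mu^2}\,e_k$$

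of power $\epsilon$. Suppose that a minimizer has support $S$, and put $y_l=1/(1+w_l)\le\alpha$ for $l\le N$. Then $s_{k+1}=1$ and

$$s_k=1-N\mu^2+\mu^2\sum y_l\le1-(1-\alpha)N\mu^2.$$

The assumption on $\sigma$ is equivalent to $(1+\sigma^2)\alpha\le\sigma^2$. Therefore

$$a_k^TC_k^{-1}\bar RC_k^{-1}a_k=\sigma^2(1-N\mu^2)+(1+\sigma^2)\mu^2\sum y_l^2+\epsilon s_k^2\le(\sigma^2+\epsilon)s_k.$$

For any $\delta>0$, almost surely $(1-\delta)\bar R\preceq R\preceq(1+\delta)\bar R$ for all large $L$. Put $\zeta=\alpha(1-\alpha)N\mu^2$, so that $s_k^\alpha\le1-\zeta$ by concavity. Comparing the conditions for columns $k+1$ and $k$ eliminates $c$ and gives

$$(1-\delta)\sigma^2\le z_{k+1}\le z_ks_k^{\alpha-1}\le(1+\delta)(\sigma^2+\epsilon)(1-\zeta).$$

If $\epsilon\le\zeta\sigma^2$, the right side is at most $(1+\delta)(1-\zeta^2)\sigma^2$. This is a contradiction for small $\delta$, independently of $\lambda$. Finally,

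$$\alpha(1-\alpha)=\frac{2p(1-p)}{(2-p)^2}\ge\frac{p(1-p)}2.\qquad∎$$

Thus, for $4/\mu\le k<1/\mu^2$, increasing the noise drives the selection floor to zero when $p=1$, and to one for every fixed $0<p<1$.

## References

[1] B. D. Rao and K. Kreutz-Delgado. "Basis Selection in the Presence of Noise". In *Asilomar*, 1998.

[2] S. F. Cotter, B. D. Rao, K. Engan, and K. Kreutz-Delgado. "Sparse Solutions to Linear Inverse Problems with Multiple Measurement Vectors". *IEEE Trans. on Signal Processing*, 2005.

[3] J. Chen and X. Huo. "Theoretical Results on Sparse Representations of Multiple-Measurement Vectors". *IEEE Trans. on Signal Processing*, 2006.

[4] Y. C. Eldar and H. Rauhut. "Average Case Analysis of Multichannel Sparse Recovery Using Convex Relaxation". *IEEE Trans. on Information Theory*, 2010.

[5] G. Obozinski, M. J. Wainwright, and M. I. Jordan. "Support Union Recovery in High-Dimensional Multivariate Regression". *Annals of Statistics*, 2011.

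[6] R. Gribonval, H. Rauhut, K. Schnass, and P. Vandergheynst. "Atoms of All Channels, Unite! Average Case Analysis of Multi-Channel Sparse Recovery Using Greedy Algorithms". *J. Fourier Analysis and Applications*, 2008.

[7] P. Pal and P. P. Vaidyanathan. "Pushing the Limits of Sparse Support Recovery Using Correlation Information". *IEEE Trans. on Signal Processing*, 2015.

[8] S. Khanna and C. R. Murthy. "On the Support Recovery of Jointly Sparse Gaussian Sources via Sparse Bayesian Learning". *IEEE Trans. on Information Theory*, 2022.

[9] H. Chen, L. R. Varshney, and P. K. Varshney. "Noise-Enhanced Information Systems". *Proceedings of the IEEE*, 2014.

[10] D. Simon, J. Sulam, Y. Romano, Y. M. Lu, and M. Elad. "MMSE Approximation for Sparse Coding Algorithms Using Stochastic Resonance". *IEEE Trans. on Signal Processing*, 2019.

[11] C. Steffens, M. Pesavento, and M. E. Pfetsch. "A Compact Formulation for the $\ell_{2,1}$ Mixed-Norm Minimization Problem". *IEEE Trans. on Signal Processing*, 2018.

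[12] S. Haghighatshoar and G. Caire. "Multiple Measurement Vectors Problem: A Decoupling Property and its Applications". arXiv:1810.13421, 2018.

[13] P. Stoica, P. Babu, and J. Li. "SPICE: A Sparse Covariance-Based Estimation Method for Array Processing". *IEEE Trans. on Signal Processing*, 2011.

[14] M. E. Davies and Y. C. Eldar. "Rank Awareness in Joint Sparse Recovery". *IEEE Trans. on Information Theory*, 2012.
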